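\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On a short proof of the convergence rates of alternating minimization for non-smooth convex optimization in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Both's convergence rates for two-block alternating minimization in Banach spaces. The objective is the sum of a smooth convex function and a block-separable convex function, and three cases are treated: (i) quasi-strong convexity; (ii) quadratic functional growth; and (iii) plain convexity. Replacing the non-smooth terms by their chords reduces a half step of the method to a statement about a smooth function of two real variables. This gives one inequality with a free parameter, and each rate follows by substituting one value for it. No subdifferentials, proximal mappings or auxiliary lemmas on sequences are needed. The sharp rate is recovered in the first case, and the constants improve by a factor of two in the other two. In the third case, the separate treatment of an initial phase disappears.
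\end{abstract}

\section{Introduction}

Alternating minimization is the two-block instance of cyclic block coordinate descent: one block of unknowns is frozen, the objective is minimized exactly over the other, and the roles are exchanged. Its standard setting is the problem
\begin{equation}\label{eq:problem}
 \min\left\{H(x)\equiv f(x_1,x_2)+g_1(x_1)+g_2(x_2)\ \middle|\ x=(x_1,x_2)\in\mathcal B_1\times\mathcal B_2\right\},
\end{equation}
in which all three functions are convex but only $f$ needs to be differentiable.

In Euclidean spaces, Beck and Tetruashvili~\cite{BT} (for $g_1=g_2=0$) and Beck~\cite{Beck} obtained rates involving only the smaller of the two block Lipschitz constants. Related two-block results are due to Mairal~\cite{Mairal} and Hong et al.~\cite{Hong}, who use surrogate functions, and to Diakonikolas and Orecchia~\cite{DO}, who use an approximate duality gap. Both~\cite{Both} showed that the two blocks each contribute to the rate, in arbitrary Banach spaces and without strong convexity. For strongly convex $f$ in finite dimensions, a rate of the same product form was derived by Tupitsa et al.~\cite{TDGG}.

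The analysis in~\cite{Both} starts from subdifferential optimality conditions. It continues with one chain of estimates for quasi-strong convexity and another for quadratic growth. Plain convexity requires two further lemmas and a count of the iterations spent in an initial phase. In this paper, all of these are replaced by Lemma~\ref{lem:main}, whose proof takes a few lines. Three substitutions in that lemma give:
\begin{itemize}
 \item Linear convergence under quasi-strong convexity, at the rate of~\cite[Theorem~4.1]{Both}, cf.\ Section~\ref{sec:qsc}.
 \item Linear convergence under quadratic functional growth, with a better rate than that of~\cite[Theorem~5.1]{Both}, cf.\ Section~\ref{sec:qg}.
 \item Sublinear convergence under plain convexity, with a bound that implies~\cite[Theorem~6.1]{Both} and that is obtained in~\cite{Both} only for smooth Euclidean problems, cf.\ Section~\ref{sec:convex}.
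\end{itemize}
No assumption on the problem is added. The two linear rates in~\cite{Both} carry implicit restrictions on the constants, without which they can fail, cf.\ Remarks~\ref{rem:qsc} and~\ref{rem:qg}. The rates below hold for all values of the constants.

The ingredients have a history. Bounding a convex term by its chord is familiar from coordinate gradient descent, see Tseng and Yun~\cite{TY}. Testing an iteration along the segment towards a minimizer is Nesterov's technique for composite gradient methods~\cite{Nesterov}, and our trial points are those of~\cite{Both}. The contribution here is the reduction of the whole analysis to one smooth majorant, which serves both blocks and all three cases.

\section{The two-block model problem}\label{sec:problem}

Let $D:=\operatorname{dom}g_1\times\operatorname{dom}g_2$. The following is assumed for problem~\eqref{eq:problem}, with $i=1,2$.
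\begin{itemize}
 \item[(A1)] $(\mathcal B_i,\|\cdot\|_i)$ is a normed space. The product $\mathcal B_1\times\mathcal B_2$ carries a norm $\|\cdot\|$, and $\beta_i\ge0$ is such that $\|x\|^2\ge\beta_i\|x_i\|_i^2$ for all $x$.
 \item[(A2)] $g_i:\mathcal B_i\to\mathbb R\cup\{\infty\}$ is proper and convex.
 \item[(A3)] $f:\mathcal B_1\times\mathcal B_2\to\mathbb R$ is convex, and is differentiable at every $x\in D$. We write $\langle\nabla f(x),d\rangle=\langle\nabla_1f(x),d_1\rangle+\langle\nabla_2f(x),d_2\rangle$.
 \item[(A4)] There is $L_i\in(0,\infty]$ such that, whenever $x,y\in D$ differ only in block $i$,
 \[
  f(y)\le f(x)+\langle\nabla_if(x),y_i-x_i\rangle+\frac{L_i}{2}\|y_i-x_i\|_i^2 .
 \]
 For $L_i=\infty$ nothing is required.
 \item[(A5)] The set $X$ of minimizers of $H$ is non-empty. The minimal value is $H^\star$.
\end{itemize}
These are contained in the hypotheses (P1)--(P6) of~\cite{Both}. Completeness of the spaces and subdifferentiability of the $g_i$, also assumed there, will not be used. We abbreviate
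\[
 e(x):=H(x)-H^\star,\qquad \lambda_i:=\frac{\beta_i}{L_i}\in[0,\infty),\qquad [s]_+:=\max\{s,0\},
\]
where $\lambda_i=0$ if $L_i=\infty$.

\section{Alternating minimization}\label{sec:am}

The method is stated in Algorithm~\ref{alg}, with the initialization of~\cite{Beck,Both}. As in hypothesis (P7) of~\cite{Both}, we require:
\begin{itemize}
 \item[(A6)] The minima in Algorithm~\ref{alg} are attained.
\end{itemize}

\begin{algorithm}[ht]
\caption{Alternating minimization}\label{alg}
\textbf{Initialization:} Choose $x^0\in D$ with $x_2^0\in\operatorname{argmin}H(x_1^0,\cdot)$.\\[2pt]
\textbf{General step:} For $k=0,1,\dots$, choose
\[
 x_1^{k+1}\in\operatorname{argmin}H(\cdot,x_2^k),\qquad
 x_2^{k+1}\in\operatorname{argmin}H(x_1^{k+1},\cdot).
\]
\textbf{Notation:} $x^{k+1/2}:=(x_1^{k+1},x_2^k)$ and $e_k:=e(x^k)$.
\end{algorithm}

We call $x^k\to x^{k+1/2}$ a \emph{half step in block $1$}, and $x^{k+1/2}\to x^{k+1}$ a \emph{half step in block $2$}. In each half step $x\to x^+$, the point $x^+$ is optimal in the updated block, the point $x$ is optimal in the other block, and $e(x^+)\le e(x)$.

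\begin{lemma}[Half-step inequality]\label{lem:main}
Assume \textup{(A1)--(A6)}, and let $x\to x^+$ be a half step in block $i$, with $\lambda_i>0$. Let $\bar x\in X$ and $\sigma\ge0$ satisfy
\begin{equation}\label{eq:lower}
 f(\bar x)\ge f(x)+\langle\nabla f(x),\bar x-x\rangle+\frac\sigma2\|\bar x-x\|^2 .
\end{equation}
Then
\begin{equation}\label{eq:main}
 e(x^+)\le(1-t)\,e(x)+\frac t2\Big(\frac t{\lambda_i}-\sigma\Big)\|\bar x-x\|^2
 \qquad\text{for all }t\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
By symmetry let $i=1$. Put $d:=\bar x-x$ and, on the unit square, define
\[
 \Phi(t_1,t_2):=f(x_1+t_1d_1,\,x_2+t_2d_2)+\sum_{j=1}^2\big((1-t_j)g_j(x_j)+t_jg_j(\bar x_j)\big).
\]
By (A2), $\Phi(t_1,t_2)\ge H(x_1+t_1d_1,x_2+t_2d_2)$, with equality at the origin. The partial derivatives of $\Phi$ at the origin are $a_j=\langle\nabla_jf(x),d_j\rangle+g_j(\bar x_j)-g_j(x_j)$.

Since $x$ is optimal in block $2$, we have $\Phi(0,t_2)\ge\Phi(0,0)$, and so $a_2\ge0$. Hence, by~\eqref{eq:lower},
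\[
 a_1\le a_1+a_2\le-e(x)-\frac\sigma2\|d\|^2 .
\]
Since $x^+$ is optimal in block $1$, (A4) and (A1) give
\[
 H(x^+)\le\Phi(t,0)\le H(x)+t\,a_1+\frac{t^2}{2\lambda_1}\|d\|^2 .
\]
Inserting the bound on $a_1$ gives~\eqref{eq:main}.
\end{proof}

As $f$ is convex, \eqref{eq:lower} holds with $\sigma=0$ for every $\bar x\in X$. This is the only use we make of the convexity of $f$.

\section{Quasi-strongly convex case}\label{sec:qsc}

The first additional hypothesis allows a positive $\sigma$ in Lemma~\ref{lem:main}.
\begin{itemize}
 \item[(A7a)] There is $\sigma>0$ such that, for every $x\in D$, inequality~\eqref{eq:lower} holds with some $\bar x\in X$.
\end{itemize}
Quasi-strong convexity~\cite{NNG}, which is hypothesis (P8a) of~\cite{Both}, is the case in which $\bar x$ is the projection of $x$ onto $X$.

\begin{theorem}[Linear rate under quasi-strong convexity]\label{thm:qsc}
Under \textup{(A1)--(A6)} and \textup{(A7a)}, the iterates of Algorithm~\ref{alg} satisfy, for all $k\ge0$,
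\[
 H(x^k)-H^\star\le\left(\Big[1-\frac{\sigma\beta_1}{L_1}\Big]_+\Big[1-\frac{\sigma\beta_2}{L_2}\Big]_+\right)^{k}\big(H(x^0)-H^\star\big).
\]
\end{theorem}

\begin{proof}
For $t=\min\{1,\sigma\lambda_i\}$ the last term of~\eqref{eq:main} is non-positive. Thus a half step in block $i$ satisfies $e(x^+)\le[1-\sigma\lambda_i]_+\,e(x)$; if $\lambda_i=0$, this is just monotonicity. Apply this to the first $2k$ half steps.
\end{proof}

\begin{remark}[The positive parts]\label{rem:qsc}
Theorem~4.1 of~\cite{Both} is written without positive parts, and its proof uses $\sigma\lambda_i\le1$. In that range the two statements coincide, including the case $L_i/\beta_i=\infty$. Outside it, Theorem~\ref{thm:qsc} gives $e_k=0$ for $k\ge1$. So it implies the bound of~\cite{Both} whenever that bound is non-negative. A negative bound can occur in degenerate situations: for $f(x)=x_1^2/2$ and $g_1=g_2=0$ on the Euclidean plane, the constants $\sigma=\beta_1=\beta_2=1$, $L_1=2$, $L_2=1/2$ are admissible, and $(1-\sigma\lambda_1)(1-\sigma\lambda_2)=-1/2$.
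\end{remark}

\subsection{Comparison to the literature}

Tupitsa et al.~\cite{TDGG} reach the product rate for strongly convex $f$ in several stages. They introduce blockwise proximal gradient mappings, derive a proximal Polyak--\L ojasiewicz inequality, prove that the associated gap function is monotone in its parameter, and compare a half step with a proximal gradient step. None of these objects appears above.

The proof in~\cite{Both} is the closest to ours, and the choice $t=\sigma\lambda_i$ is taken from it. There, optimality in the frozen block is expressed as a subdifferential inclusion, which rests on a sum rule in Banach spaces. The differences of $f$, $g_1$ and $g_2$ are then estimated separately, the first two after a rescaling, and recombined. Here, the only optimality condition is that a function on $[0,1]$ that is minimal at $0$ has non-negative slope there. Also, the rescaling in~\cite{Both} is tied to $\sigma>0$, so the other two cases need a second estimate. Inequality~\eqref{eq:main} covers them as it stands.

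\subsection{An example with equality}

The sharpness of the rate, observed numerically in~\cite{Both}, can be checked by hand. On $\mathbb R\times\mathbb R$, let $g_1=g_2=0$, $0<c<1$, and
\[
 \|x\|^2:=2f(x):=x_1^2-2cx_1x_2+x_2^2,\qquad\|x_i\|_i:=|x_i| .
\]
Then $\sigma=L_i=1$ and $\beta_i=1-c^2$, so Theorem~\ref{thm:qsc} gives $e_k\le c^{4k}e_0$. The iterates satisfy $x_2^k=cx_1^k$ and $x_1^{k+1}=cx_2^k$. Hence $x^{k+1}=c^2x^k$, and equality holds for every $k$.

\section{Convex case with quadratic functional growth}\label{sec:qg}

Next, the distance in~\eqref{eq:main} is controlled by the error itself.
\begin{itemize}
 \item[(A7b)] There is $\kappa>0$ such that, for every $x\in D$, $e(x)\ge\frac\kappa2\|\bar x-x\|^2$ holds with some $\bar x\in X$.
\end{itemize}
Hypothesis (P8b) of~\cite{Both} is again the case in which $\bar x$ is the projection of $x$.

\begin{theorem}[Linear rate under quadratic functional growth]\label{thm:qg}
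Assume \textup{(A1)--(A6)} and \textup{(A7b)}. Put $q_i:=\kappa\beta_i/L_i$, and let $\rho(q):=1-q/4$ for $q\le2$ and $\rho(q):=1/q$ for $q\ge2$. Then the iterates of Algorithm~\ref{alg} satisfy, for all $k\ge0$,
\[
 H(x^k)-H^\star\le\big(\rho(q_1)\,\rho(q_2)\big)^k\big(H(x^0)-H^\star\big).
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:main} with $\sigma=0$ and (A7b), a half step in block $i$ with $\lambda_i>0$ satisfies $e(x^+)\le(1-t+t^2/q_i)\,e(x)$. The choice $t=\min\{1,q_i/2\}$ gives $e(x^+)\le\rho(q_i)\,e(x)$; if $\lambda_i=0$, this is monotonicity. Apply this to the first $2k$ half steps.
\end{proof}

\begin{remark}[Comparison to the literature]\label{rem:qg}
The function $\rho$ is the one known from composite gradient and surrogate methods, see~\cite{Nesterov} and~\cite[Proposition~2.2]{Mairal}. Theorem~5.1 of~\cite{Both} has $1-q_i/8$ in place of $\rho(q_i)$. Its proof uses $q_i/4$ as the weight of a convex combination, and therefore needs $q_i\le4$. We have $\rho(q)\le1-q/8$ for all $0\le q\le4+2\sqrt2$: this is clear for $q\le2$, and for $q\ge2$ it reads $(q-4)^2\le8$. So Theorem~\ref{thm:qg} gives the bound of~\cite{Both} on a larger range than the one on which it is proved there.

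Beyond that range we claim only the rate $\rho$, and the factor $1-q_i/8$ cannot be valid for all $q_i$. Indeed, for $f(x)=(x_1-x_2)^2/2$ and $g_i(x_i)=4x_i^2$ on the Euclidean plane, we have $q_1=q_2=8$, so this factor vanishes. Yet $x^0=(9,1)$ yields $x^k=81^{-k}x^0$, which is never optimal.
\end{remark}

\section{Plain convex case}\label{sec:convex}

Finally, the distance in~\eqref{eq:main} is only assumed to be bounded.
\begin{itemize}
 \item[(A7c)] There is $R>0$ such that, for every $x$ with $H(x)\le H(x^0)$, $\|\bar x-x\|\le R$ holds with some $\bar x\in X$.
\end{itemize}
This follows from the compactness hypothesis (P8c) of~\cite{Both}, with the same $R$. (If that $R$ is zero, then $x^0$ is optimal and there is nothing to prove.)

\begin{theorem}[Sublinear rate under plain convexity]\label{thm:convex}
Assume \textup{(A1)--(A6)} and \textup{(A7c)}, and exclude the trivial cases $e_0=0$ and $\lambda_1=\lambda_2=0$. Then the iterates of Algorithm~\ref{alg} satisfy, for all $k\ge0$,
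\[
 H(x^k)-H^\star\le\frac{C}{k+C/e_0},\qquad\text{where }\ C:=2R^2\Big(\frac{\beta_1}{L_1}+\frac{\beta_2}{L_2}\Big)^{-1}.
\]
\end{theorem}

\begin{proof}
We may assume $e_k>0$, so that all earlier errors are positive. For one of the first $2k$ half steps, in block $i$ with $\lambda_i>0$, put $u:=\lambda_ie(x)/(2R^2)$. Use~\eqref{eq:main} with $\sigma=0$ and $t=1-(1+u)^{-2}$. Since $t=u(2+u)/(1+u)^2\le2u/(1+u)$,
\[
 \frac{e(x^+)}{e(x)}\le1-t+\frac{t^2}{4u}\le\frac1{(1+u)^2}+\frac u{(1+u)^2}=\frac1{1+u}.
\]
This says that $1/e(x^+)\ge1/e(x)+\lambda_i/(2R^2)$; if $\lambda_i=0$, this is monotonicity. Summing over the $2k$ half steps gives $1/e_k\ge1/e_0+k/C$.
\end{proof}

It remains to check that this contains the two-stage estimate of~\cite[Theorem~6.1]{Both}.

\begin{corollary}[Both's form of the bound]
In the setting of Theorem~\ref{thm:convex}, let $\ell:=\min\{L_1/\beta_1,L_2/\beta_2\}$ and
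\[
 m^\star:=\Big[-1+\Big\lceil\log_2\frac{e_0}{\ell R^2}\Big\rceil\Big]_+,\qquad p^\star:=\frac C{\ell R^2}\in[1,2].
\]
Then, for all $k\ge0$,
\[
 e_k\le\max\Big\{2^{-k}e_0,\ \frac{2C}{[k-m^\star]_++p^\star}\Big\},
\]
and for $k\ge m^\star$ the second entry alone is an upper bound.
\end{corollary}

\begin{proof}
If $m^\star=0$, then $e_0\le2\ell R^2=2C/p^\star$, so $e_k\le2C/(2k+p^\star)$. If $m^\star\ge1$ and $k\ge1$, then $[k-m^\star]_++p^\star\le k+1\le2k$, while $e_k\le C/k$. In both cases the second entry bounds $e_k$. If $k=0<m^\star$, the first entry does.
\end{proof}

\begin{remark}[Comparison to the literature]
Summing increments of the reciprocal error is a classical device, and summing over both half steps is the idea of~\cite[Lemma~6.3]{Both}. In~\cite{Both}, and in the proof of~\cite[Proposition~2.2]{Mairal}, large and small errors are treated separately, because the best unconstrained value of $t$ may exceed $1$. The value chosen above always lies in $[0,1]$, so one computation suffices.

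Bounds of order $2LR^2/k$ without an initial phase, involving a single block constant $L$, were known in finite dimensions. They appear in~\cite{Mairal} under additional hypotheses that include strong convexity in one block, and in~\cite{DO} for differentiable objectives. The two-block bound of Theorem~\ref{thm:convex} is derived in~\cite[Section~6.1]{Both} for Euclidean norms and $g_1=g_2=0$, from a descent estimate of~\cite{BT}. Neither restriction is needed.
\end{remark}

\section{Conclusions}

The three rates of~\cite{Both} all follow from inequality~\eqref{eq:main}. Under quasi-strong convexity its last term is made non-positive, under quadratic growth it is bounded by a multiple of the error, and under plain convexity it is bounded in terms of $R$. The inequality itself involves only the rectangle spanned by the current iterate and one minimizer. This explains why the geometry of the spaces enters only through $\beta_1$ and $\beta_2$, and why the non-smooth terms cost nothing in the constants.

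\begin{thebibliography}{99}

\bibitem{Beck}
{\sc A.~Beck}, {\em On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes}, SIAM J. Optim., 25 (2015), pp.~185--209.

\bibitem{BT}
{\sc A.~Beck and L.~Tetruashvili}, {\em On the convergence of block coordinate descent type methods}, SIAM J. Optim., 23 (2013), pp.~2037--2060.

\bibitem{Both}
{\sc J.~W. Both}, {\em On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces}, arXiv:1911.00404 (2019). All numbering and comments refer to this version.

\bibitem{DO}
{\sc J.~Diakonikolas and L.~Orecchia}, {\em Alternating randomized block coordinate descent}, in Proc. 35th International Conference on Machine Learning, 2018, arXiv:1805.09185.

\bibitem{Hong}
{\sc M.~Hong, X.~Wang, M.~Razaviyayn, and Z.-Q. Luo}, {\em Iteration complexity analysis of block coordinate descent methods}, arXiv:1310.6957 (2013).

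\bibitem{Mairal}
{\sc J.~Mairal}, {\em Optimization with first-order surrogate functions}, in Proc. 30th International Conference on Machine Learning, 2013, arXiv:1305.3120.

\bibitem{NNG}
{\sc I.~Necoara, Y.~Nesterov, and F.~Glineur}, {\em Linear convergence of first order methods for non-strongly convex optimization}, Math. Program., 175 (2019), pp.~69--107.

\bibitem{Nesterov}
{\sc Y.~Nesterov}, {\em Gradient methods for minimizing composite functions}, Math. Program., 140 (2013), pp.~125--161.

\bibitem{TY}
{\sc P.~Tseng and S.~Yun}, {\em A coordinate gradient descent method for nonsmooth separable minimization}, Math. Program., 117 (2009), pp.~387--423.

\bibitem{TDGG}
{\sc N.~Tupitsa, P.~Dvurechensky, A.~Gasnikov, and S.~Guminov}, {\em Alternating minimization methods for strongly convex optimization}, arXiv:1911.08987 (2019).

\end{thebibliography}

\end{document}
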